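# Learning the base measure restores the Bernstein–von Mises theorem for the normalized generalized gamma process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized generalized gamma process and the Pitman–Yor process are used for their power-law clustering. With a fixed base measure, they are generally inconsistent at continuous distributions, and their credible sets can have vanishing coverage at discrete ones. We show that on the real line both defects can be removed without changing the clustering. We construct one prior on the atomless base measure under which, for every index $\sigma\in(0,1)$, the posterior distribution function satisfies the Bernstein–von Mises theorem at every true distribution, with the efficient limit and no bias correction. This follows from a coupling with the Bayesian bootstrap that holds for every data set. Under the same prior on the base measure, every homogeneous normalized random measure with a Lévy density contracts at rate $n^{-1/2}$ at every continuous distribution. If it satisfies the monotonicity assumption of Zhang and Hu, it is consistent at all distributions and satisfies the Bernstein–von Mises theorem at continuous ones. For the generalized gamma and Pitman–Yor processes we also treat the unit cube in any dimension, for Donsker classes bounded in a Hölder norm.

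## 1 Introduction

Normalized random measures with independent increments (NRMIs) were introduced by Regazzini et al. (2003) to go beyond the Dirichlet process. The leading example is the normalized generalized gamma process (NGGP; Lijoi et al., 2007). Like the Pitman–Yor process, it has an index $\sigma\in(0,1)$, and a sample of size $n$ from it has of the order of $n^\sigma$ distinct values.

Suppose the data $\mathbf X=(X_1,\dots,X_n)$ are iid from $P_0$, with empirical measure $\mathbb P_n$. Two questions arise.

(i) Does the posterior concentrate at $P_0$?

(ii) Does the posterior law of $\sqrt n(P-\mathbb P_n)$ converge to the Brownian bridge $\mathbb B^o_{P_0}$, so that credible sets are asymptotic confidence sets?

For the Dirichlet process both answers are positive at every $P_0$ (Lo, 1983); see Eggen et al. (2023) for the extended gamma process. For $\sigma>0$ they are not. Consistency was studied by James (2008), Jang et al. (2010) and De Blasi et al. (2013). The limit laws are due to James (2008) and Franssen and van der Vaart (2022) for the Pitman–Yor process, and to Zhang and Hu (2022) for the NGGP. In these results the posterior is centred at

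$$\mathbb P_n+\frac{\sigma K}{n}(H-\tilde{\mathbb P}_n), \tag{1.1}$$

where $H$ is the base measure, $K$ is the number of distinct observations, and $\tilde{\mathbb P}_n$ is the uniform distribution on them. For continuous $P_0\ne H$ the second term destroys consistency. For discrete $P_0$ it can destroy coverage unless $K=o(\sqrt n)$. The remedy proposed so far is to shift the credible sets by hand, for discrete $P_0$ only. Franssen and van der Vaart show that estimating $\sigma$ does not help. Zhang and Hu ask for flexible classes of NRMI type that are consistent, and for Bernstein–von Mises theorems beyond the NGGP.

We study the model

$$H\sim\Lambda,\qquad P\mid H\sim\mathrm{NRMI}(\rho,H),\qquad X_1,\dots,X_n\mid P\overset{iid}{\sim}P, \tag{1.2}$$

where $\Lambda$ is carried by atomless measures. The law of the random partition is then exactly the same as for a fixed $H$. Our main result, Theorem 7, gives one $\Lambda$ on $\mathbb R$ for which the answers to (i) and (ii), for the distribution function, are positive at every $P_0$, for every NGGP and every Pitman–Yor process of index $\sigma\in(0,1)$.

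The limit obtained by Zhang and Hu at a continuous $P_0$ suggests why this can work. When $H=P_0$, it is a sum of two independent bridges with variance factors $1-\sigma$ and $\sigma(1-\sigma)$. If $H$ is instead learned efficiently, its posterior uncertainty adds a third bridge with factor $\sigma^2$, and

$$(1-\sigma)+\sigma(1-\sigma)+\sigma^2=1. \tag{1.3}$$

We prove a finite-sample form of this cancellation that allows arbitrary ties. It rests on the known fact that a generalized gamma subordinator stopped at a gamma time is gamma distributed (Pitman and Yor, 1997, Proposition 21; compare the coagulation duality of Pitman, 1999).

Random base measures are not new. Learning the base measure from distinct values is standard in language modelling (Goldwater et al., 2006; Teh, 2006). Hierarchical NRMIs (Camerlenghi et al., 2019) use a discrete $H$, which changes the partition. Franssen and van der Vaart note that a data-dependent $H$ might remove the bias, but that this brings back the original estimation problem, and that $\tilde{\mathbb P}_n$ need not have a useful limit. The posterior of $H$ must therefore follow an arbitrary sequence of distinct points. We achieve this with a mixture of Pólya trees, and show that no atomless Pólya tree with fixed level-dependent parameters suffices. Trees with latent states appear in Wong and Ma (2010). For Bernstein–von Mises theorems for trees at smooth densities, see Castillo (2017) and Castillo and Mismer (2019).

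Section 2 describes the model and constructs $\Lambda$. Section 3 treats consistency for general homogeneous NRMIs. Section 4 contains the Bernstein–von Mises theorems, and Section 5 a discussion. All proofs are in Section 6.

## 2 Normalized random measures with a random base measure

### 2.1 Construction of NRMIs

Let $H$ be an atomless probability measure on $\mathbb X$. Except in Theorem 11, $\mathbb X=\mathbb R$. Let $\rho\geq 0$ satisfy $\int_0^\infty\rho(s)ds=\infty$ and $\int_0^\infty\min(s,1)\rho(s)ds<\infty$. If $\tilde\mu$ is the completely random measure with intensity $\rho(s)\,ds\,H(dx)$, we write $P=\tilde\mu/\tilde\mu(\mathbb X)\sim\mathrm{NRMI}(\rho,H)$. The process $\mathrm{NGGP}(a,\sigma,\theta,H)$ has

$$\rho(s)=\frac{a}{\Gamma(1-\sigma)}s^{-1-\sigma}e^{-\theta s},\qquad a>0,\quad 0<\sigma<1,\quad \theta\ge0 .$$

We write $\mathrm{PY}(\sigma,\vartheta,H)$, with $0<\sigma<1$ and $\vartheta>-\sigma$, for the Pitman–Yor process. Define

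$$\psi(u)=\int_0^\infty(1-e^{-us})\rho(s)ds,\qquad \tau_k(u)=\int_0^\infty s^ke^{-us}\rho(s)ds,$$

$$\sigma_k(u)=k-u\frac{\tau_{k+1}(u)}{\tau_k(u)},\qquad L(u)=u\tau_1(u).$$

For a signed measure $\mu$ on $\mathbb R$ we put $\mu(x)=\mu((-\infty,x])$ and $\|\mu\|=\sup_x|\mu(x)|$. The gamma law with shape $c$ and unit rate is $\mathrm{Ga}(c)$. The letter $C$ denotes absolute constants.

### 2.2 Posterior of NRMIs

Let $\mathbf Y=(Y_1,\dots,Y_K)$ be the distinct observations, with multiplicities $n_1,\dots,n_K$.

**Theorem 1** (James et al., 2009). *Let $U=\Gamma_n/\tilde\mu(\mathbb X)$, where $\Gamma_n\sim\mathrm{Ga}(n)$ is independent of $(H,\tilde\mu,\mathbf X)$. Given $(\mathbf X,H)$, the density of $U$ is proportional to $u^{n-1}e^{-\psi(u)}\prod_j\tau_{n_j}(u)$. Given also $U$, the measure $\tilde\mu$ is distributed as $\sum_jJ_j\delta_{Y_j}+\tilde\mu_U$, with independent terms. Here $J_j$ has density proportional to $s^{n_j}e^{-Us}\rho(s)$, and $\tilde\mu_U$ is completely random with intensity $e^{-Us}\rho(s)\,ds\,H(dx)$.*

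In (1.2) the partition of the sample is independent of $H$. Given both, the $Y_j$ are iid from $H$. Hence the posterior of $H$ is the ordinary posterior $\Lambda(\cdot\mid\mathbf Y)$ based on the distinct values, and $U$ and $H$ are independent given $\mathbf X$. The posterior of $H$ is the same in the Pitman–Yor case.

### 2.3 The prior on the base measure

Fix a continuous, strictly increasing distribution function $G$, the prior guess. For a binary word $v$, let $I_v$ be the preimage under $G$ of the half-open dyadic interval coded by $v$. We call $v$ a node of level $|v|+1$.

Given parameters $a_v\ge0$, a Pólya tree (Lavine, 1992) gives to $I_{v0}$ a fraction $V_v\sim\mathrm{Beta}(a_v,a_v)$ of the mass of $I_v$, independently over $v$. By convention, $\mathrm{Beta}(0,0)$ is uniform on $\{0,1\}$, and $\mathrm{Beta}(c,0)=\delta_1$, $\mathrm{Beta}(0,c)=\delta_0$ for $c>0$.

**Definition 2.** Let $s_0=0$, and let the gaps $s_i-s_{i-1}$ be iid with mass function $p(g)\propto g^{-3}$, $g\ge1$. Call the levels in $S=\{s_1,s_2,\dots\}$ *active*. Put

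$$b_i=i^{-2},\qquad r_i=\lceil2\log_2(i+1)\rceil .$$

Given $S$, set $a_v=0$ on inactive levels. On level $s_i$, let $a_v$ equal $b_i$ or $b_i+r_i$ with probability $1/2$ each, independently over all nodes. Then $\Lambda$ is the law of the resulting mixture of Pólya trees.

By symmetry, $\mathbb EP=\mathbb EH=G$. For $V\sim\mathrm{Beta}(a,a)$,

$$\mathbb E[V^2+(1-V)^2]=\frac{a+1}{2a+1}. \tag{2.1}$$

So two draws from $H$ that are still in one cell separate with probability at least $1/6$ at each active level. Thus $H$ is almost surely atomless.

For distinct $y_1,\dots,y_K$, let $k_v=\#\{j:y_j\in I_v\}$. Given $(a_v)$, the sample has density $\prod_v2^{k_v}\ell_{a_v}(k_{v0},k_{v1})$ with respect to $G^K$, where

$$\ell_a(k_0,k_1)=\mathbb E[V^{k_0}(1-V)^{k_1}],\qquad V\sim \mathrm{Beta}(a,a).$$

Only the finitely many nodes with $k_v\ge2$ give factors different from one. The posterior reweights $(a_v)$ by this density. Given $(a_v)$, the $V_v$ are then independent $\mathrm{Beta}(a_v+k_{v0},a_v+k_{v1})$ variables.

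The marginal density is positive at every tuple of distinct points. The posterior just described is the limit of conditioning on shrinking cells around the data, so no choice on a null set is involved. It is again carried by atomless measures, since (2.1) also holds for $\mathrm{Beta}(a+1,a)$.

**Lemma 3.** *Let $y_1,\dots,y_K$ be any distinct real numbers, let $H\sim\Lambda(\cdot\mid y_1,\dots,y_K)$, and let $B=\sum_jB_j\delta_{y_j}$ with $(B_j)\sim\mathrm{Dir}(1,\dots,1)$. There is a coupling with*

$$\mathbb E\|H-B\|\le C\,\frac{\log^3(2K)}{K}.$$

The large parameters $b_i+r_i$ make $H$ atomless. The small parameters $b_i$ let the posterior explain unbalanced splits with little shrinkage. The heavy-tailed gaps let it explain very close observations without using many active levels.

## 3 Posterior consistency analysis

The following condition is implied by Assumption 4 of Zhang and Hu (2022) in the homogeneous case.

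**Assumption 4.** For each $k\ge1$, the function $\sigma_k$ is nonnegative and nonincreasing.

The NGGP satisfies it, since there $\sigma_k(u)=k-(k-\sigma)u/(u+\theta)$.

**Theorem 5.** *Consider (1.2) on $\mathbb R$, with $\Lambda$ as in Definition 2.*

*(i) For every $\rho$ and every sample without ties,*

$$\mathbb E\big[\|P-\mathbb P_n\|\,\big|\,\mathbf X\big]\le C/\sqrt n .$$

*In particular, the posterior is consistent and contracts at rate $n^{-1/2}$ at every continuous $P_0$.*

*(ii) Under Assumption 4, $\mathbb E[\|P-P_0\|\mid\mathbf X]\to0$ almost surely, for every $P_0$.*

Part (i) needs no regularity of $\rho$, and its constant does not depend on $\rho$. Part (ii) covers discrete, continuous and mixed distributions. With a fixed $H$, the NGGP shows that Assumption 4 does not give consistency at continuous distributions.

## 4 Bernstein–von Mises theorem for the normalized generalized gamma process

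We write $\leadsto$ for convergence of the conditional law given $\mathbf X$ in the bounded Lipschitz metric. Unless a class of functions is named, the space is $\ell^\infty(\mathbb R)$ and $\mathbb B^o_{P_0}(x)=\mathbb B(P_0(x))$ for a standard Brownian bridge $\mathbb B$. The Bayesian bootstrap (Rubin, 1981; Lo, 1987) is

$$P^*=\sum_{j=1}^KD_j\delta_{Y_j},\qquad (D_1,\dots,D_K)\sim\mathrm{Dir}(n_1,\dots,n_K).$$

**Assumption 6.** For some $\sigma\in(0,1)$ and $\zeta\ge0$,

$$\rho(s)=\frac{\sigma}{\Gamma(1-\sigma)}s^{-1-\sigma}q(s),$$

where $q(0)=1$, and $\log q$ is nonincreasing and $\zeta$-Lipschitz on $[0,\infty)$.

Multiplying $\tilde\mu$ by a constant does not change $P$. After such a rescaling, $\mathrm{NGGP}(a,\sigma,\theta,H)$ satisfies Assumption 6 with $q(s)=e^{-\zeta s}$ and $\zeta=\theta(a/\sigma)^{1/\sigma}$.

**Theorem 7.** *Let $H\sim\Lambda$ on $\mathbb R$. Given $H$, let $P$ be an NRMI satisfying Assumption 6, or let $P\sim\mathrm{PY}(\sigma,\vartheta,H)$. Put $\Delta_n=(\zeta n)^{\sigma/(1+\sigma)}$ in the first case and $\Delta_n=|\vartheta|$ in the second.*

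*(i) For every $n$ and every $\mathbf X\in\mathbb R^n$, the posterior and the Bayesian bootstrap can be coupled so that*

$$\mathbb E\big[\|P-P^*\|\,\big|\,\mathbf X\big]\le C\,\frac{\log^3(2n)+\Delta_n}{n}. \tag{4.1}$$

*(ii) For every probability measure $P_0$ on $\mathbb R$, almost surely,*

$$\sqrt n(P-\mathbb P_n)\mid\mathbf X\leadsto\mathbb B^o_{P_0},\qquad \sqrt n\big(P-\mathbb E[P\mid\mathbf X]\big)\mid\mathbf X\leadsto\mathbb B^o_{P_0}. \tag{4.2}$$

*The expected bounded Lipschitz distances tend to zero uniformly in $P_0$.*

Since $\sigma/(1+\sigma)<1/2$, the bound (4.1) is $o(n^{-1/2})$ for every index. The posterior gives unseen values the same total mass as it does with a fixed $H$, but it now places that mass among the observed values. Credible sets therefore need no correction.

**Corollary 8.** *In the setting of Theorem 7, let $0<\alpha<1$.*

*(i) If $f$ has bounded variation and $\mathrm{Var}_{P_0}f>0$, the equal-tailed $(1-\alpha)$ credible interval for $Pf$ covers $P_0f$ with probability tending to $1-\alpha$.*

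*(ii) If $P_0$ is not a point mass, the $(1-\alpha)$ credible band of constant width around the posterior mean covers the true distribution function with probability tending to $1-\alpha$.*

The constant in (4.1) is absolute, so the model parameters may also be learned.

**Corollary 9.** *The convergences (4.2) remain true if the parameters have a prior, independent of $H$, over which $\sup\Delta_n=o(\sqrt n)$. They hold almost surely (respectively, in probability) for plug-in estimates with $\hat\Delta_n/\sqrt n\to0$ almost surely (respectively, in probability).*

This covers the NGGP with $(a,\sigma,\theta)$ in a compact subset of its parameter space. It also covers the Pitman–Yor process with bounded $\vartheta$ and an arbitrary prior on $\sigma\in(0,1)$.

At continuous distributions, the cancellation (1.3) does not need an exact power law.

**Theorem 10.** *Consider (1.2) on $\mathbb R$ with $\Lambda$ as in Definition 2, and suppose Assumption 4 holds. For every continuous $P_0$, almost surely, $\sqrt n(P-\mathbb P_n)\mid\mathbf X\leadsto\mathbb B^o_{P_0}$.*

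We turn to higher dimensions. For $0<\beta\le1$, let $W_\beta$ be the optimal transport cost for $|x-y|_\infty^\beta$.

**Theorem 11.** *There is a prior $\Lambda_d$ on atomless probability measures on $[0,1)^d$, with uniform mean, with the following property. Let $H\sim\Lambda_d$, and let $P\mid H$ be as in Theorem 7. For every sample there is a coupling such that, for all $\beta\in(0,1]$,*

$$\mathbb E[W_\beta(P,P^*)\mid\mathbf X]\le C_{\beta,d}\,(1+\Delta_n)/n .$$

*Consequently, $\sqrt n(P-\mathbb P_n)\mid\mathbf X\leadsto\mathbb B^o_{P_0}$ in $\ell^\infty(\mathbb F)$, almost surely, in each of these cases:*

*(i) $P_0$ is arbitrary and $\mathbb F$ is a $P_0$-Donsker class bounded in some Hölder norm;*

*(ii) the marginal distribution functions of $P_0$ are Hölder continuous and $\mathbb F$ consists of the indicators of lower orthants.*

### 4.1 Illustration and sharpness

Zhang and Hu (2022) simulate credible intervals for $P_0([2,\infty))$. For $P_0\{k\}\propto k^{-3/2}$ and $n\ge10^4$, they report uncorrected coverage $0.000$ at nominal level $0.95$. By Corollary 8, the same Lévy intensity with $H\sim\Lambda$ has limiting coverage $0.95$. For such examples a standard prior on $H$ is enough.

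**Proposition 12.** *Replace $\Lambda$ in Theorem 7 by the Pólya tree with $a_v=m^2$ on level $m$. Then (4.2) holds almost surely whenever*

$$\mathbb E_{P_0}\Big[\big|\log|G(X_1)-G(X_2)|\big|^{13};\,X_1\ne X_2\Big]<\infty .$$

This tree has absolutely continuous draws (Lavine, 1992). With $G$ Cauchy, the condition holds for every distribution on the integers with a finite moment of some positive order.

The next result shows that the rate in (4.1) is optimal for the NGGP, that the mixing in Definition 2 is needed, and that the class of functions must be restricted.

**Proposition 13.** *Suppose Assumption 6 holds and the posterior of $H$ is carried by atomless measures.*

*(i) For the NGGP with $\theta>0$ and a sample of $n$ equal values, $\mathbb E[\|P-P^*\|\mid\mathbf X]\ge c\,n^{-1/(1+\sigma)}$, where $c=c(\sigma,\zeta)>0$.*

*(ii) Let $H$ be an atomless Pólya tree with deterministic parameters $a_m>0$ depending only on the level. There is a discrete $P_0$ for which, almost surely, $\sqrt n\|P-\mathbb P_n\|\to\infty$ in posterior probability.*

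*(iii) Let $P_0\{x_j\}\propto j^{-3/2}$ on a countable set $A=\{x_j\}$. Whatever the prior on $H$, almost surely $\sqrt n(P-\mathbb P_n)(A)\to-\infty$ in posterior probability.*

## 5 Discussion

On the real line, the frequentist failure of the NGGP and the Pitman–Yor process for the distribution function comes from fixing the base measure. It is not forced by their power-law partitions. The prior $\Lambda$ removes the failure and leaves unchanged every inference that depends only on the partition, such as discovery probabilities and the posterior of $\sigma$.

Several questions remain. The draws of $\Lambda$ are singular, and we have not constructed a prior on densities for which Theorem 7 holds at every $P_0$. The prior $\Lambda_d$ places many distinct atoms very close together, so the power law it preserves concerns exact ties. Theorem 11 does not cover multivariate distribution functions with arbitrary marginals. We have not treated unbounded functionals or kernel mixtures. Finally, for non-homogeneous intensities the partition carries information about $H$, and a different argument is needed.

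## 6 Supplementary Materials

Expectations are conditional on the data unless stated otherwise. We write $(x)_r=x(x+1)\cdots(x+r-1)$.

### Proof of Lemma 3

The case $K=1$ is trivial, so let $K\ge2$. Let $D$ be the largest level containing a node with $k_v\ge2$.

**Step 1: A coupling valid for any parameters $(a_v)$.** Take $B$ independent of the latent variables of the tree. For $k_v\ge1$, the ratios $\omega_v=B(I_{v0})/B(I_v)$ are independent $\mathrm{Beta}(k_{v0},k_{v1})$ variables. Given $(a_v)$, take further independent variables $\eta_v\sim\mathrm{Beta}(2a_v,k_v)$ and $V'_v\sim\mathrm{Beta}(a_v,a_v)$. Set

$$V_v=(1-\eta_v)\omega_v+\eta_vV'_v\quad(k_v\ge1),\qquad V_v=V'_v\quad(k_v=0).$$

By the gamma representation of beta variables, the $V_v$ are independent $\mathrm{Beta}(a_v+k_{v0},a_v+k_{v1})$. They define a posterior draw $H$, and $|V_v-\omega_v|\le\eta_v$.

Fix $x$. For an occupied node $v$ with $x\in I_v$, let $H_v$ and $B_v$ be the probability measures on $I_v$ defined by the splits from $v$ downwards. Let $v'$ be the child containing $x$. Then $H_v(x)$ equals $V_vH_{v'}(x)$ or $V_v+(1-V_v)H_{v'}(x)$, and similarly for $B$. In both cases,

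$$|H_v(x)-B_v(x)|\le\eta_v+\frac{B(I_{v'})}{B(I_v)}\,|H_{v'}(x)-B_{v'}(x)| .$$

Fix $k^*\ge2$ and iterate until the first node with $k_v<k^*$. The nodes before it contain a common $y_j$, and $B(I_v)\le k_v\max_jB_j$. Therefore

$$\|H-B\|\le\max_jB_j\cdot\Big(k^*+\max_j\Sigma_j\Big),\qquad \Sigma_j=\sum_{v:\,y_j\in I_v,\ k_v\ge k^*}k_v\eta_v . \tag{6.1}$$

The two factors are independent, also when $k^*$ depends on $S$, and $\mathbb E\max_jB_j\le(1+\log K)/K$. The $r$th moment of $k_v\eta_v$ given $a_v$ is $k_v^r(2a_v)_r/(2a_v+k_v)_r\le(2a_v)_r$. Hence

$$\mathbb E[e^{k_v\eta_v/2}\mid a_v]\le4^{a_v}. \tag{6.2}$$

**Step 2: The posterior uses few active levels.** Let $N=\#(S\cap[1,D])$. We show that $\mathbb EN\le CK^2$, however large $D$ is.

Call a level *visible* if one of its nodes has two occupied children. The visible levels are $m_1<\dots<m_h=D$, with $h<K$; put $m_0=0$. Up to a factor depending only on the data, the likelihood of $S$ is a product over levels $m\le D$, with the following factors.

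- On a level that is not visible, each node with $k_v\ge2$ contributes the prior mean, given $S$, of $V_v^{k_v}+(1-V_v)^{k_v}$. There is at least one such node. The factor is $1$ if the level is inactive, and at most $5/6$ if it is active, by (2.1).
- On a visible level, the factor is $0$ if the level is inactive. If it is active, the factor lies in $[16^{-K},1]$. Indeed, $V_v\in[1/4,3/4]$ has prior probability at least $1/4$, so each occupied node contributes at least $4^{-k_v-1}\ge16^{-k_v}$.

Let $l_e$ be the number of active levels strictly between $m_{e-1}$ and $m_e$. The prior probability that all visible levels are active, with given counts $(l_e)$, is $\prod_ep^{*(l_e+1)}(m_e-m_{e-1})$. If $r$ gaps sum to $g$, one of them is at least $g/r$. Conditioning on the others gives $p^{*r}(g)\le r^4p(g)$.

Bound the normalizing constant from below by the term with all $l_e=0$. This gives

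$$\mathbb E\big[(11/10)^{N-h}\big]\le16^{K^2}\Big(\sum_{l\ge0}(l+1)^4(11/12)^l\Big)^h .$$

By Jensen's inequality, $\mathbb EN\le CK^2$, and so

$$\mathbb E\,r_N\le C\log K. \tag{6.3}$$

**Step 3: The sum along a path.** Condition on $S$ and put $k^*=256\,r_N$. The $a_v$ are then independent. Consider a node on level $s_i$ with $k=k_v\ge k^*$, so that $i\le N$. Let $k_0\le k_1$ be the counts of its children. Call the node *balanced* if $k_0>k/256$.

Each balanced node multiplies the count along a path by at most $255/256$. So the path of $y_j$ has at most $256\log K$ balanced nodes, and each has $a_v\le1+r_N$.

For an unbalanced node, write $b=b_i$ and $r=r_i$. From $\ell_a(k_0,k_1)=(a)_{k_0}(a)_{k_1}/(2a)_k$, the posterior odds of the larger parameter are

$$\frac{\ell_{b+r}(k_0,k_1)}{\ell_b(k_0,k_1)}=4^r\,\frac{(b+\frac12)_r}{(b)_r}\cdot\frac{(b+k_0)_r(b+k_1)_r}{(2b+k)_{2r}}\le4^r\,\frac{2^r}{b}\Big(\frac{k_0+r}{k}\Big)^r\le\frac{16^{-r}}{b}.$$

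Here we used $(b+\frac12)_r/(b)_r\le(b+r)/b\le2^r/b$ and $k_0,r\le k/256$. Since $4^{-r}\le b^2$,

$$\mathbb E[4^{a_v}\mid S]\le4^b(1+4^{-r}/b)\le e^{3b}.$$

Inactive nodes have $\eta_v=0$, a path meets each level once, and $3\sum_ib_i<5$. By (6.2),

$$\mathbb E[e^{\Sigma_j/2}\mid S]\le e^5\,4^{256(1+r_N)\log K}.$$

Hence $\mathbb E[\max_j\Sigma_j\mid S]\le2\log\sum_j\mathbb E[e^{\Sigma_j/2}\mid S]\le Cr_N\log K$. Together with (6.1) and (6.3), this proves the lemma. ∎

### Proof of Theorem 5

Put $M=U\tilde\mu=\Gamma_nP$, $\xi_j=UJ_j$, $L=L(U)$ and $\Xi=\sum_j\sigma_{n_j}(U)$. By Theorem 1,

$$M(x)=\sum_j\xi_j1\{Y_j\le x\}+R_U(H(x)). \tag{6.4}$$

Given $U$, the process $R_U$ is a subordinator on $[0,1]$ with $\mathbb E[R_U(1)\mid U]=L$, and $\mathbb E[\xi_j\mid U]=n_j-\sigma_{n_j}(U)$. The $\xi_j$, $R_U$ and $H$ are conditionally independent. The following lemma concerns only total masses, so it holds on any sample space.

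**Lemma 14.** *For every $\rho$ and every sample,*

$$\mathbb EL=\mathbb E\,\Xi\le n,\qquad\mathbb E|L-\Xi|\le\sqrt n,\qquad\mathbb E\,\mathrm{Var}(M(\mathbb X)\mid U)\le n. \tag{6.5}$$

*If all $\sigma_k$ are nonnegative, then for every $u>0$,*

$$\mathbb E[\Xi;\,U\le u]\le1+3\psi(u). \tag{6.6}$$

*Proof.* The total mass $M(\mathbb X)=\Gamma_n$ has mean and variance $n$. Its conditional mean given $U$ is $n-\Xi+L$, and $\Xi\le n$. This gives (6.5).

Let $\lambda_k(u)=u^k\tau_k(u)/k!$. Then $\lambda_k\le\psi$, $\lambda_1=L$, and $u\lambda_k'/\lambda_k=\sigma_k$. The density $g$ of $\log U$ is proportional to $e^{-\psi(e^t)}\prod_j\lambda_{n_j}(e^t)$. So

$$g'=(\Xi-L)g,\qquad g(-\infty)=0. \tag{6.7}$$

Choose $t_0\in[\log u,\log u+1]$ with $g(t_0)\le1$. Integrating (6.7) gives

$$\mathbb E[\Xi;\log U\le t_0]=g(t_0)+\mathbb E[L;\log U\le t_0]\le1+\psi(eu).$$

Concavity of $\psi$ yields (6.6). ∎

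We now prove the theorem. By (6.4),

$$M-n\mathbb P_n=\mathcal N+L(H-\tilde{\mathbb P}_n)+\sum_j\big(L/K-\sigma_{n_j}(U)\big)\delta_{Y_j}.$$

Here $\mathcal N$ is the sum of the centred partial sums of the $\xi_j$ and the centred subordinator evaluated at $H(x)$. We bound the three terms.

- Doob's inequality and (6.5) give $\mathbb E\|\mathcal N\|\le4\sqrt n$.
- Lemma 3 and the standard bound $\mathbb E\|B-\tilde{\mathbb P}_n\|\le C/\sqrt K$ give $\mathbb E\|H-\tilde{\mathbb P}_n\|\le C/\sqrt K$. Recall that $H$ is independent of $L$.
- The total variation of the last term is at most $|L-\Xi|+2\sum_j|\sigma_{n_j}(U)-\sigma_1(U)|$.

Since $\mathbb E[M\mid P]=nP$, Jensen's inequality gives

$$\mathbb E\|P-\mathbb P_n\|\le\frac5{\sqrt n}+\frac{C\,\mathbb EL}{n\sqrt K}+\frac2n\,\mathbb E\sum_{j:\,n_j\ge2}|\sigma_{n_j}(U)-\sigma_1(U)|. \tag{6.8}$$

Without ties, $K=n$ and the last sum is empty. This proves the bound in (i). The remaining claims in (i) follow from the Glivenko–Cantelli and Dvoretzky–Kiefer–Wolfowitz theorems.

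Now suppose Assumption 4 holds. We claim that

$$\mathbb E\sum_j(\sigma_{n_j}(U)-1)_+\le n\epsilon_n, \tag{6.9}$$

where $\epsilon_n\to0$ does not depend on the sample. For a constant $c$ depending on $\rho$, we have $\lambda_k(k)\ge\int(se^{-s})^k\rho(s)ds\ge e^{-ck}$. For $A>1$ we have $\lambda_k(Ak)\le\psi(1)Ak$. As $\sigma_k$ is nonincreasing, for $u\ge Ak$,

$$\sigma_k(u)\le\frac{\log\lambda_k(Ak)-\log\lambda_k(k)}{\log A}\le1+\frac{c'k}{\log A}.$$

Use this on $\{U>An\}$ and (6.6) on the complement. The left side of (6.9) is then at most $c'n/\log A+1+3\psi(An)$. Since $\psi(u)=o(u)$ and $A$ is arbitrary, (6.9) follows.

Consequently $\mathbb EL\le K+n\epsilon_n$. Also $|\sigma_{n_j}-\sigma_1|\le1+(\sigma_{n_j}-1)_+$, because $0\le\sigma_1\le1$ and $\sigma_{n_j}\geq0$. If $K'$ is the number of repeated values, (6.8) becomes

$$\mathbb E\|P-\mathbb P_n\|\le C(n^{-1/2}+\epsilon_n)+2K'/n .$$

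Repeated values are almost surely atoms of $P_0$. Thus $K'\le l+n\mathbb P_n(A_l)$, where $A_l$ is the set of atoms other than the $l$ largest. Since $P_0(A_l)\to0$, we get $K'/n\to0$ almost surely. This proves (ii). ∎

### Proof of Theorem 7

Take the following independent objects:

- the pair $(H,B)$ of Lemma 3 for the points $Y_1,\dots,Y_K$;
- variables $\gamma_j\sim\mathrm{Ga}(n_j-\sigma)$ and $Z\sim\mathrm{Ga}(K)$;
- a Poisson process $(t_i,z_i)$ on $(0,\infty)^2$ with intensity $dt\,\nu(dz)$, where $\nu(dz)=\sigma z^{-1-\sigma}e^{-z}dz/\Gamma(1-\sigma)$;
- iid uniform variables $w_i$.

We have

$$\int z\,\nu(dz)=\sigma,\qquad\int(1-e^{-\lambda z})\nu(dz)=(1+\lambda)^\sigma-1\quad(\lambda\ge-1). \tag{6.10}$$

Put $x_i=H^{-1}(w_i)$ and $x_i^*=B^{-1}(w_i)$, using quantile functions. Define

$$M^\circ=\sum_j\gamma_j\delta_{Y_j}+\sum_{t_i\le Z}z_i\delta_{x_i},\qquad M^*=\sum_j\gamma_j\delta_{Y_j}+\sum_{t_i\le Z}z_i\delta_{x_i^*}.$$

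**Step 1: $M^*$ is an unnormalized Bayesian bootstrap.** Given $(Z,B)$, the second sum in $M^*$ puts independent masses on the $Y_j$, with Laplace transforms $\exp\{-ZB_j((1+\lambda)^\sigma-1)\}$. The variables $ZB_j$ are iid standard exponential. So these masses are iid with Laplace transform $(1+\lambda)^{-\sigma}$, that is, $\mathrm{Ga}(\sigma)$.

Adding the $\gamma_j$ shows that the $M^*\{Y_j\}$ are independent $\mathrm{Ga}(n_j)$. We may therefore take $P^*=M^*/T$, where $T=M^*(\mathbb X)=M^\circ(\mathbb X)\sim\mathrm{Ga}(n)$.

**Step 2: $M^\circ$ is close to $M^*$.** Let $R(w)=\sum_iz_i1\{t_i\le Z,\,w_i\le w\}$ and $\delta=\|H-B\|$. Then

$$M^\circ(x)-M^*(x)=R(H(x))-R(B(x)).$$

The function $B(\cdot)$ takes $K+1$ values. So $\|M^\circ-M^*\|$ is at most the largest of $K+1$ increments of $R$ over intervals of length at most $2\delta$. Given $(Z,H,B)$, the exponential of each increment has mean at most $e^{2\delta Z}$, by (6.10) with $\lambda=-1$. Jensen's inequality and Lemma 3 give

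$$\mathbb E\|M^\circ-M^*\|\le\log(K+1)+2K\,\mathbb E\|H-B\|\le C\log^3(2n). \tag{6.11}$$

**Step 3: The posterior is close to $M^\circ$.** We construct a measure $M$ whose normalization is a posterior draw, with

$$\mathbb E\,|M-M^\circ|(\mathbb X)\le2+10\Delta_n. \tag{6.12}$$

This step does not use the law of $H$.

Suppose first that Assumption 6 holds. Integrating the derivative of $s^{n_j-\sigma}e^{-Us}q(s)$ over $(0,\infty)$ gives

$$\varepsilon_j:=\sigma_{n_j}(U)-\sigma=\mathbb E[-J_j(\log q)'(J_j)\mid U]\ge0 .$$

Hence $\varepsilon_j\le\zeta\,\mathbb E[J_j\mid U]\le\zeta n_j/U$. Since $0\le1-q(s)\le\min(1,\zeta s)$, we also have

$$0\le\varepsilon_0:=\sigma U^\sigma-L\le\min(U^\sigma,\zeta U^{\sigma-1})\le\zeta^\sigma .$$

Let $\varepsilon=\sum_{j=0}^K\varepsilon_j$. If $\zeta=0$, then $\varepsilon=0$. Otherwise put $u=(\zeta n)^{1/(1+\sigma)}$. On $\{U\le u\}$, use $\sum_{j\ge1}\varepsilon_j\le\Xi$, (6.6) and $\psi(u)\le u^\sigma$. On $\{U>u\}$, use $\sum_{j\ge1}\varepsilon_j\le\zeta n/u$. This gives

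$$\mathbb E\varepsilon\le\zeta^\sigma+1+3u^\sigma+\zeta n/u\le1+5\Delta_n. \tag{6.13}$$

By (6.7), the density of $\log U$ has logarithmic derivative

$$\Xi-L=\sigma K-\sigma U^\sigma+\varepsilon .$$

Without $\varepsilon$, this is the logarithmic derivative for the law under which $U^\sigma\sim\mathrm{Ga}(K)$. The likelihood ratio is thus nondecreasing. We can therefore define $U$ as a quantile transform of $Z$, with $U^\sigma\ge Z$. From $\mathbb E(\Xi-L)=0$ we get $\sigma\,\mathbb E(U^\sigma-Z)=\mathbb E\varepsilon$.

Given $U$, the density of $\xi_j=UJ_j$ relative to $\mathrm{Ga}(n_j-\sigma)$ is proportional to the nonincreasing function $q(z/U)$. Define $\xi_j\le\gamma_j$ as the conditional quantile transform of $\gamma_j$. Then $\mathbb E[\gamma_j-\xi_j\mid U]=\varepsilon_j$.

Finally, the jumps of $U\tilde\mu_U$ have intensity $U^\sigma q(z/U)\nu(dz)$. We obtain them by keeping each point with $t_i\le U^\sigma$ independently with probability $q(z_i/U)$. By Theorem 1,

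$$M=\sum_j\xi_j\delta_{Y_j}+\sum_{i\text{ kept}}z_i\delta_{x_i}$$

has the posterior law of $U\tilde\mu$. The discarded points have expected mass $\mathbb E\varepsilon_0$. The points with $Z<t_i\le U^\sigma$ have expected mass $\mathbb E\varepsilon$. Hence $\mathbb E|M-M^\circ|(\mathbb X)\le2\mathbb E\varepsilon$, and (6.13) gives (6.12).

In the Pitman–Yor case, the posterior given $H$ is the normalization of $\sum_j\gamma_j\delta_{Y_j}+\gamma P'$. Here $\gamma\sim\mathrm{Ga}(\vartheta+K\sigma)$, $P'\sim\mathrm{PY}(\sigma,\vartheta+K\sigma,H)$, and all terms are independent (Pitman, 1996, Corollary 20). By Pitman and Yor (1997, Proposition 21), $\gamma P'$ is distributed as $\sum_{t_i\le Z'}z_i\delta_{x_i}$ for an independent $Z'\sim\mathrm{Ga}(K+\vartheta/\sigma)$. Coupling $Z'$ and $Z$ monotonically gives $\mathbb E|M-M^\circ|(\mathbb X)=|\vartheta|$.

**Step 4: Conclusion.** For $P=M/M(\mathbb X)$,

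$$\|P-P^*\|\le\min\Big\{1,\ \frac{2|M-M^\circ|(\mathbb X)+\|M^\circ-M^*\|}{T}\Big\}. \tag{6.14}$$

Since $\Pr(T<n/2)\le4/n$, the bounds (6.11) and (6.12) prove (4.1).

Let $\Theta_i$ be the partial sums of iid standard exponential variables. Whatever the ties, the process $P^*(x)$ is distributed as $\Theta_{n\mathbb P_n(x)}/\Theta_n$. By Donsker's theorem and the Skorohod representation, there are couplings with

$$\mathbb E\Big[1\wedge\max_{i\le n}\big|\sqrt n(\Theta_i/\Theta_n-i/n)-\mathbb B(i/n)\big|\Big]\to0 .$$

With (4.1), the bounded Lipschitz distance in the first statement of (4.2) is therefore at most

$$o(1)+C\,\mathbb E\Big[1\wedge\sup_{|s-t|\le\|\mathbb P_n-P_0\|}|\mathbb B(s)-\mathbb B(t)|\Big],$$

where the $o(1)$ does not depend on the data. This tends to zero almost surely by the Glivenko–Cantelli theorem. It tends to zero in mean, uniformly in $P_0$, by the Dvoretzky–Kiefer–Wolfowitz inequality.

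Since $\mathbb EP^*=\mathbb P_n$, the bound (4.1) also gives $\|\mathbb E[P\mid\mathbf X]-\mathbb P_n\|=o(n^{-1/2})$ uniformly in the data. This proves the second statement. ∎

### Proof of Corollaries 8 and 9

If $f$ has total variation $V_f$, then $|Pf-P^*f|\le V_f\|P-P^*\|$. By (4.1) and the central limit theorem for the Bayesian bootstrap, $\sqrt n(Pf-\mathbb P_nf)\mid\mathbf X\leadsto N(0,s^2)$, where $s^2=\mathrm{Var}_{P_0}f$. The endpoints of the interval are thus $\mathbb P_nf\pm z_{1-\alpha/2}\,s/\sqrt n+o(n^{-1/2})$, with $z_{1-\alpha/2}$ the normal quantile. This gives Corollary 8(i).

For (ii), the posterior law of $\sqrt n\|P-\mathbb E[P\mid\mathbf X]\|$ and the sampling law of $\sqrt n\|\mathbb E[P\mid\mathbf X]-P_0\|$ both converge to the law of $\|\mathbb B^o_{P_0}\|$. That law is continuous, being the law of the norm of a nonzero tight centred Gaussian element. The coverage statement follows.

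For Corollary 9, the posterior is a mixture of the posteriors with fixed parameters, and the law of $P^*$ does not depend on the parameters. Mixing the couplings gives (4.1) with $\sup\Delta_n$. For plug-in estimates, (4.1) holds with $\hat\Delta_n$. Step 4 above applies in both cases. ∎

### Proof of Theorem 10

Almost surely $K=n$. Let $\sigma=\lim_{u\to\infty}\sigma_1(u)$, which lies in $[0,1)$.

The function $L$ is nondecreasing, analytic and positive, with $L(0+)=0$. So it is strictly increasing. The density of $U$ is proportional to $L(u)^{n-1}\psi'(u)e^{-\psi(u)}$, whence

$$\Pr(U\le u)\le\big(L(u)/L(2u)\big)^{n-1}e^{\psi(2u)}\to0 .$$

By (6.5), $L/n\to\sigma$ in probability. It therefore suffices to argue conditionally on $U=u_n$, where $u_n\to\infty$ and $L(u_n)/n\to\sigma$.

Since $u\tau_1'(u)/\tau_1(u)\to\sigma-1$, for every $\lambda>-1$ we have

$$\mathbb E[e^{-\lambda\xi_1}\mid U=u_n]=\frac{\tau_1((1+\lambda)u_n)}{\tau_1(u_n)}\to(1+\lambda)^{\sigma-1}.$$

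So all moments of $\xi_1$ converge to those of $\mathrm{Ga}(1-\sigma)$. The $r$th cumulant of $R_U(1)$ is $U^r\tau_r(U)=L\,\mathbb E[\xi_1^{r-1}\mid U]$. It is $O(n)$ for every $r$, and equals $n\sigma(1-\sigma)+o(n)$ for $r=2$.

Order the observations increasingly, and put

$$N_1(t)=\frac1{\sqrt n}\sum_{j\le nt}\big(\xi_j-\mathbb E[\xi_j\mid U]\big),\qquad N_2(t)=\frac{R_U(t)-Lt}{\sqrt n}.$$

By the invariance principles for triangular arrays and for Lévy processes, $N_1$ and $N_2$ converge to Brownian motions with variances $1-\sigma$ and $\sigma(1-\sigma)$. By Lemma 3 and the argument of Step 4 above, $N_3=\sqrt n(H-\mathbb P_n)\leadsto\mathbb B^o_{P_0}$. The three processes are independent. From (6.4),

$$\frac{M(\mathbb X)}{n}\sqrt n\,(P-\mathbb P_n)(x)=\big[N_1(\mathbb P_n(x))-N_1(1)\mathbb P_n(x)\big]+\big[N_2(H(x))-N_2(1)\mathbb P_n(x)\big]+\frac Ln N_3(x).$$

Here $M(\mathbb X)/n\to1$, and both $\mathbb P_n$ and $H$ converge uniformly to $P_0$. The limit is a sum of three independent $P_0$-bridges with variance factors $1-\sigma$, $\sigma(1-\sigma)$ and $\sigma^2$. By (1.3), it is distributed as $\mathbb B^o_{P_0}$. ∎

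### Proof of Theorem 11

Form the cells $I_v$ by halving the coordinates in cyclic order. A node of level $m$ has diameter at most $2^{-\lfloor(m-1)/d\rfloor}$. Define $\Lambda_d$ as in Definition 2, with two changes:

- the gaps have mass function proportional to $g^{-3/2}$;
- on level $s_i$ we set $a_v=1$ if $s_i\ge i^2$, and $a_v=4^{-i}$ otherwise.

Since $\sum_i\Pr(s_i-s_{i-1}\ge i^2)=\infty$, infinitely many levels have $a_v=1$ almost surely. By (2.1), $H$ is atomless. The description of the posterior in Section 2.3 applies unchanged.

Couple $H$ and $B$ as in Step 1 of the proof of Lemma 3. Given both, draw $x\sim H$ and $x^*\sim B$ digit by digit, using a maximal coupling while the digits agree. They first separate at $v$ with probability at most $B(I_v)\eta_v$. Given $(a_v)$, this has mean at most $(k_v/K)(2a_v/k_v)=2a_v/K$.

Under the posterior, the data branch only on active levels. So level $s_i$ has at most $2^{i-1}$ occupied nodes, and

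$$\mathbb E|x-x^*|_\infty^\beta\le\frac1K\sum_{i\ge1}2^{i}\Big(4^{-i}+2^{-\beta\lfloor(i^2-1)/d\rfloor}\Big)=\frac{C_{\beta,d}}K .$$

In the proof of Theorem 7, let $(x_i,x_i^*)$ be conditionally iid copies of $(x,x^*)$. Steps 1 and 3 are unchanged. Step 2 is replaced by

$$\mathbb E\sum_{t_i\le Z}z_i|x_i-x_i^*|_\infty^\beta\le\sigma\,C_{\beta,d}.$$

Normalizing as in (6.14) gives the bound on $W_\beta$.

For a uniformly bounded, suitably measurable $P_0$-Donsker class, $\sqrt n(P^*-\mathbb P_n)\mid\mathbf X\leadsto\mathbb B^o_{P_0}$ almost surely (Præstgaard and Wellner, 1993, Theorem 2.1). The classes in (i) and (ii) are pointwise separable, so this applies. Case (i) follows, because $|Pf-P^*f|$ is at most the $\beta$-Hölder constant of $f$ times $W_\beta(P,P^*)$.

In case (ii), let the marginals be $\kappa$-Hölder and put $h=n^{-4/\kappa}$. By the Borel–Cantelli lemma, eventually no two observations are within $2h$ in any coordinate. Then at most $d$ observations are within $h$ of the boundary of a given orthant. Hence

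$$\sup_{f\in\mathbb F}|Pf-P^*f|\le h^{-\beta}W_\beta(P,P^*)+d\max_jD_j .$$

For small enough $\beta$, the right side has mean $o(n^{-1/2})$. ∎

### Proof of Propositions 12 and 13

For Proposition 12, use (6.1) with $k^*=2$ and (6.2). They give

$$K\,\mathbb E\|H-B\|\le C\log(2n)\,\big(\log(2n)+D_n^3\big),$$

where $D_n$ is the largest level with a node containing two distinct observations.

If $D_n>t$, then $0<|G(X_i)-G(X_j)|<2^{1-t}$ for some $i,j$. By Markov's inequality, the sampling probability of $\{D_n>n^\kappa\}$ is $O(n^{2-13\kappa})$. Choose $\kappa\in(2/13,1/6)$. As $D_n$ is nondecreasing, the Borel–Cantelli lemma along $n=2^l$ gives $D_n=O(n^\kappa)$ almost surely. The first bound in (6.11) is then $o(\sqrt n)$, and the rest of the proof of Theorem 7 applies.

For Proposition 13(i), we have $P^*=\delta_{Y_1}$ and $\|P-P^*\|\ge(1-P\{Y_1\})/2$. Put $y=n\,\mathbb E(1-P\{Y_1\})$, so that $y=\mathbb EL=\mathbb E\,\Xi$. With $q(s)=e^{-\zeta s}$,

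$$\Xi\ge\frac{n\zeta}{U+\zeta},\qquad L=\sigma U(U+\zeta)^{\sigma-1}\ge\sigma\big((U+\zeta)^\sigma-\zeta^\sigma\big).$$

Jensen's inequality gives $y\ge n\zeta(\zeta^\sigma+y/\sigma)^{-1/\sigma}$. Hence $y\ge c\,n^{\sigma/(1+\sigma)}$.

For (ii) and (iii), let $A$ be a Borel set. Given $H$, the variable $M^\circ(A)$ has mean $n\mathbb P_n(A)+\sigma K(H-\tilde{\mathbb P}_n)(A)$. Its variance is at most $(n-\sigma K)+\sigma(1-\sigma)K+\sigma^2K=n$. By (6.12) and $M=\Gamma_nP$,

$$\mathbb E\Big|\sqrt n(P-\mathbb P_n)(A)-\frac{\sigma K}{\sqrt n}(H-\tilde{\mathbb P}_n)(A)\Big|=O(1), \tag{6.15}$$

uniformly in $A$. If $P_0\{x_j\}\propto j^{-3/2}$, then $K/n^{2/3}$ has a positive limit almost surely (Karlin, 1967). For $A=\{x_j\}$ we have $H(A)=0$ and $\tilde{\mathbb P}_n(A)=1$, which proves (iii).

In (ii), atomlessness and (2.1) force $\sum_ma_m=\infty$. So we can choose $m_1<m_2<\cdots$ with

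$$\prod_{m\le m_l}\frac{a_m+2^l}{2a_m+2^l}\le2^{-l}.$$

Let $A_l$ be the half-line $I_v$ for the word $v$ of $m_l$ zeros. Choose distinct $x_j\in A_j$, and let $P_0\{x_j\}\propto j^{-3/2}$. For $l=\lceil\log_2n\rceil$, the displayed product bounds the posterior mean of $H(A_l)$, so $\mathbb EH(A_l)\le1/n$. On the other hand, $\tilde{\mathbb P}_n(A_l)\ge1-l/K\to1$. By (6.15), $\sqrt n(P-\mathbb P_n)(A_l)\to-\infty$ in posterior probability. ∎
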